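# Quantifying over Explanations: Undecidability without Sum and a Decidable Fragment with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of knowing why of Xu, Wang and Studer hides a quantifier over explanations inside a modality. Its models have the application operation of justification logic but not the sum. We show that these two choices are linked. If the quantifier is made explicit, satisfiability over the original models is undecidable, already with two agents, no terms and one variable that occurs only positively. If sum is added to the models, the original logic stays the same, but a large quantified fragment becomes decidable, provided that derivability from the self-evident tautologies is decidable. In this fragment every existential quantifier either forms a sentence or binds only positive occurrences. The fragment contains all one-variable sentences and allows any number of variables under a modality. Exempting one variable from the restriction makes the two-agent logic undecidable again.

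## 1 Introduction

On Hintikka's analysis of questions [7], knowing the answer to a wh-question is a matter of quantifying into knowledge. Xu, Wang and Studer [19] use this pattern for knowing why. Write $x{:}\chi$ for "$x$ explains $\chi$". Then agent $i$ knows why $\chi$ if $K_i\chi$ and $\exists xK_i\,x{:}\chi$ both hold. The same vocabulary expresses many neighbouring notions:

- $K_i\exists x\,x{:}p\wedge\neg\exists xK_i\,x{:}p$: I know that the engine failed for a reason, but not for which.
- $\exists x(K_i\,x{:}p\wedge K_j\,x{:}p)$: you and I know one and the same reason for the failure.
- $\exists xK_i(x{:}p\wedge x{:}q)$: I know a single explanation of both the failure and the noise.
- $\forall x(x{:}p\to K_i\,x{:}p)$: I know all the reasons for the failure.
- $\forall x\exists yK_i(x{:}p\to y{:}q)$: for each proposed explanation of the failure, I have an explanation of the noise that is right if the proposal is.

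The language of [19] has no explicit quantifiers. In line with the programme of [16], it packs the quantifier and the modality into one operator $\mathit{Ky}_i$, in the hope of keeping the logic computationally manageable. The models reflect a second decision. As in justification logic [2], explanations can be composed by *application*, which internalizes modus ponens. The *sum* $s+t$, which explains whatever $s$ or $t$ explains, is rejected as too imprecise to answer a why-question. This leaves two questions:

1. How much explicit quantification over explanations is compatible with decidability?
2. Does the absence of sum affect the answer?

First-order modal logic suggests that the first answer should be "one variable". Its one-variable fragment over multi-agent S5 is decidable [18], and remains so with equality and non-rigid constants [1], while two variables give undecidability [8]. For explanations this guess fails in both directions, and the direction depends on sum.

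Call a sentence *tame* if each subformula $\exists x\psi$ either is a sentence or is *monotone*, meaning that $x$ occurs only positively in $\psi$. All the examples above are tame. We prove the following about satisfiability.

| Sentences | Models of [19] | Models with sum |
|---|---|---|
| one variable | undecidable | NEXPTIME-complete |
| tame | undecidable | in 2NEXPTIME |
| monotone except for one variable | undecidable | undecidable |

The undecidability results use two agents and hold for every set $\Lambda$ of self-evident tautologies. The upper bounds hold for any number of agents. They assume that derivability from $\Lambda$ is decidable in exponential time, as it is when $\Lambda$ is empty or contains all tautologies. We also show that the language of [19] has the same logic over both classes of models.

Three ideas drive the proofs:

- Without sum, application acts as a pairing function. One variable can therefore speak about the four corners of a grid square.
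- With sum, the operations only require the explanations to form a directed set. Monotone quantifiers become limits along a chain, and Ramsey's theorem yields models with finite descriptions.
- Monotone variables can copy a word approximately from one explanation to another. If the letters are far apart, this is enough to simulate a machine.

Section 2 gives the definitions. Section 3 treats the original models. Section 4 decides the tame fragment over models with sum, and Section 5 shows where decidability ends. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 A Quantified Logic of Knowing Why

Fix a countable set $\mathbf I$ of agents and a countably infinite set of proposition letters. The language $\mathbf{ELKy}$ of [19] is given by
$$\chi::=p\mid\neg\chi\mid(\chi\wedge\chi)\mid K_i\chi\mid \mathit{Ky}_i\chi .$$
The other connectives and the dual $\widehat K_i$ are the usual abbreviations. A *tautology ground* $\Lambda$ is a set of propositional tautologies of $\mathbf{ELKy}$. We write $X\vdash_\Lambda\chi$ if $\chi$ follows from $X\cup\Lambda$ by modus ponens alone. When we speak of deciding $\vdash_\Lambda$, the set $X$ is finite.

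**Definition 1 (Models).** An *$\mathbf{ELKy}$-model* is a tuple $(W,E,\{R_i\},\mathcal E,V)$. Here $W$ is a non-empty set of worlds, each $R_i$ is an equivalence relation on $W$, and $V$ is a valuation. The set $E$ of explanations has a binary operation $\cdot$ and an element $e$. The function $\mathcal E:E\times\mathbf{ELKy}\to2^W$ satisfies:

- (I) $\mathcal E(s,\chi\to\psi)\cap\mathcal E(t,\chi)\subseteq\mathcal E(s\cdot t,\psi)$;
- (II) $\mathcal E(e,\chi)=W$ for $\chi\in\Lambda$.

It is a *sum model* if $E$ also has a binary operation $+$ such that

- (III) $\mathcal E(s,\chi)\cup\mathcal E(t,\chi)\subseteq\mathcal E(s+t,\chi)$.

We say that $t$ *explains* $\chi$ at $w$ if $w\in\mathcal E(t,\chi)$. The formula $\mathit{Ky}_i\chi$ is true at $w$ if $K_i\chi$ is true there and one $t$ explains $\chi$ throughout the $R_i$-class of $w$.

**Definition 2 (Language $\mathbf{QKy}$).** With $x$ ranging over variables and $\chi$ over $\mathbf{ELKy}$, let
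$$\varphi::=p\mid x{:}\chi\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid\exists x\varphi .$$
We treat $x{:}\chi$ as an atom and call $\chi$ its *explanandum*. The quantifier $\forall x$ abbreviates $\neg\exists x\neg$.

**Definition 3 (Semantics).** An assignment $g$ maps variables into $E$. The atom $x{:}\chi$ is true at $w$ under $g$ iff $g(x)$ explains $\chi$ at $w$. Quantifiers range over $E$, and the remaining clauses are standard.

Every $\mathbf{ELKy}$-formula is thus equivalent to a $\mathbf{QKy}$-sentence. The language has neither terms nor equality. So it does not matter whether the operations are required to be free: replacing $E$ by the terms over $E$, each explaining what its value explains, preserves all sentences.

**Definition 4 (Tame sentences).** The quantifier in $\exists x\psi$ is *closed* if $\exists x\psi$ is a sentence. It is *monotone* if each free occurrence of $x$ in $\psi$ lies under an even number of negations. A sentence is *tame* if each of its quantifiers is closed or monotone. Its *width* is the largest number of non-closed quantifiers nested in one another.

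Thus $\forall x\psi$ is monotone when $x$ occurs only negatively in $\psi$. One-variable sentences are tame and have width $0$.

We first check that sum is invisible in $\mathbf{ELKy}$.

**Proposition 5.** *For every pointed $\mathbf{ELKy}$-model there is a pointed sum model satisfying the same $\mathbf{ELKy}$-formulas.*

*Proof.* Given $\mathcal M$, put $Y_i(w)=\{\chi\mid\mathcal M,w\vDash \mathit{Ky}_i\chi\}$. This set is constant on $R_i$-classes. By (I) and (II), it contains $\Lambda$ and is closed under modus ponens.

The new worlds are the pairs $(w,\xi)$ with $\xi:\mathbf I\to\mathbb N$, carrying the valuation of $w$. Let $(w,\xi)$ and $(w',\xi')$ be $i$-related iff $wR_iw'$ and $\xi(i)=\xi'(i)$. Explanations are the finite sets $F\subseteq\mathbf I\times\mathbb N$, both operations are union, and $e=\emptyset$. Let $F$ explain $\chi$ at $(w,\xi)$ iff
$$\textstyle\bigcup\{Y_i(w)\mid(i,\xi(i))\in F\}\vdash_\Lambda\chi .$$
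This is a sum model.

We show by induction that $w$ and $(w,\xi)$ satisfy the same formulas. Only $\mathit{Ky}_i\chi$ needs an argument. If $\chi\in Y_i(w)$, then $\{(i,\xi(i))\}$ explains $\chi$ throughout the $i$-class of $(w,\xi)$, and $K_i\chi$ holds by the induction hypothesis. Conversely, suppose that $F$ explains $\chi$ throughout this class. The class contains a world $(w,\xi')$ with $(j,\xi'(j))\notin F$ for all $j\ne i$. Hence $Y_i(w)\vdash_\Lambda\chi$, and so $\chi\in Y_i(w)$. ∎

The system $\mathbb{SKY}$ is sound and strongly complete for $\mathbf{ELKy}$-models [19]. By Proposition 5, the same holds for sum models.

## 3 Undecidability without Sum

Let $\mathsf h=(1,0)$ and $\mathsf v=(0,1)$. A *tiling system* is a finite set of tiles with two binary relations $M_{\mathsf h}$ and $M_{\mathsf v}$. A *tiling* assigns tiles to the points of $\mathbb N^2$ so that the tiles at $c$ and $c+\delta$ stand in $M_\delta$, for $\delta\in\{\mathsf h,\mathsf v\}$. It is undecidable whether a system has a tiling [3].

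Grid points come in four *sorts* $\sigma\in\mathbb Z_2^2$, according to the parities of their coordinates. Each sort has an explanandum:
$$\alpha_{00}=p_1\to(p_2\to(p_3\to r)),\qquad\alpha_{10}=p_1,\qquad\alpha_{01}=p_2,\qquad\alpha_{11}=p_3 .$$
A *slot* is a pair $(\sigma,\epsilon)$ with $\epsilon\in\{0,1\}$. We use a letter $q_{\sigma,\epsilon}$ for each slot, and further letters $g_{\sigma,\delta}$ and $T_{\sigma,\tau}$, where $\tau$ is a tile. The letter $g_{\sigma,\delta}$ marks an edge leaving a point of sort $\sigma$ in direction $\delta$. The letter $T_{\sigma,\tau}$ says that the endpoint of sort $\sigma$ carries $\tau$. Put
$$[\sigma,\epsilon]\chi=K_b(q_{\sigma,\epsilon}\to x{:}\chi),$$
$$0_\sigma=[\sigma,0]\alpha_\sigma,\qquad1_\sigma=[\sigma,1]\alpha_\sigma,\qquad0^*_\sigma=[\sigma,0]r,\qquad1^*_\sigma=[\sigma,1]r,$$
$$P_\sigma=K_a\Big((0_\sigma\vee1_\sigma)\wedge\bigwedge_{\rho\ne\sigma,\ \epsilon}[\rho,\epsilon]\alpha_\sigma\Big),\qquad \mathit{Edge}_{\sigma,\delta}=\widehat K_a(g_{\sigma,\delta}\wedge1^*_\sigma\wedge1^*_{\sigma+\delta}).$$
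An explanation satisfying $P_\sigma$ stores information in its own two slots and fills the other six. Applying four such explanations to one another therefore preserves the information of each.

Let $\varphi_T$ be the conjunction of the following, for all $\sigma$, $\delta$ and $\tau_1\neq\tau_2$:

- (T1) $\exists xP_{00}$
- (T2) $K_a\big(g_{\sigma,\delta}\to\exists x(P_{\sigma+\delta}\wedge1_{\sigma+\delta})\wedge\bigvee_{(\tau,\tau')\in M_\delta}(T_{\sigma,\tau}\wedge T_{\sigma+\delta,\tau'})\big)$
- (T3) $\neg\exists x\big(P_\sigma\wedge K_a(g_{\sigma,\delta}\to0_\sigma)\big)$
- (T4) $\neg\exists x\big(P_\sigma\wedge\widehat K_a(1_\sigma\wedge T_{\sigma,\tau_1})\wedge\widehat K_a(1_\sigma\wedge T_{\sigma,\tau_2})\big)$
- (T5) $\neg\exists x\big(\mathit{Edge}_{\sigma,\mathsf h}\wedge \mathit{Edge}_{\sigma,\mathsf v}\wedge \mathit{Edge}_{\sigma+\mathsf v,\mathsf h}\wedge K_a(g_{\sigma+\mathsf h,\mathsf v}\to0^*_{\sigma+\mathsf h}\vee0^*_{\sigma+\mathsf h+\mathsf v})\big)$

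This sentence has one variable, and all its quantifiers are monotone.

**Lemma 6.** *If $\varphi_T$ has an $\mathbf{ELKy}$-model, then the system has a tiling.*

*Proof.* Work in the $R_a$-class of a world satisfying $\varphi_T$. A *$\sigma$-point* is an explanation satisfying $P_\sigma$ there, tagged with the sort $\sigma$. Given a $\sigma$-point $s$ and a $(\sigma+\delta)$-point $s'$, write $s\to_\delta s'$ if, at some $g_{\sigma,\delta}$-world of the class, $s$ satisfies $1_\sigma$ and $s'$ satisfies $1_{\sigma+\delta}$.

By (T3), a $\sigma$-point $s$ fails $0_\sigma$ at some $g_{\sigma,\delta}$-world, and so satisfies $1_\sigma$ there. By (T2), it has a $\to_\delta$-successor. By (T2) and (T4), there is exactly one $\tau$ such that $s$ satisfies $1_\sigma\wedge T_{\sigma,\tau}$ somewhere in the class. Call this the tile of $s$. If $s\to_\delta s'$, their tiles stand in $M_\delta$ by (T2).

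**Claim.** Let $s_\rho$ be a $\rho$-point for each sort $\rho$. If $s_\sigma\to_{\mathsf h}s_{\sigma+\mathsf h}$ and $s_\sigma\to_{\mathsf v}s_{\sigma+\mathsf v}\to_{\mathsf h}s_{\sigma+\mathsf h+\mathsf v}$, then $s_{\sigma+\mathsf h}\to_{\mathsf v}s_{\sigma+\mathsf h+\mathsf v}$.

Put $z=((s_{00}\cdot s_{10})\cdot s_{01})\cdot s_{11}$. Suppose that $s_\rho$ satisfies $[\rho,\epsilon]\alpha_\rho$ at a world $w$ of the class. At each $q_{\rho,\epsilon}$-world that is $b$-related to $w$, all four points then explain their explananda, and so $z$ explains $r$ by (I). Hence $0_\rho$ for $s_\rho$ implies $0^*_\rho$ for $z$, and $1_\rho$ for $s_\rho$ implies $1^*_\rho$ for $z$.

It follows that $z$ satisfies the three $\mathit{Edge}$ formulas in (T5). So there is a $g_{\sigma+\mathsf h,\mathsf v}$-world at which $z$ fails $0^*_\rho$ for both $\rho=\sigma+\mathsf h$ and $\rho=\sigma+\mathsf h+\mathsf v$. For these two sorts, $s_\rho$ fails $0_\rho$ there and therefore satisfies $1_\rho$. This proves the claim.

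Start from a point given by (T1) and follow $\to_{\mathsf h}$ to obtain the bottom row. Given a row, take a $\to_{\mathsf v}$-successor of its first point and follow $\to_{\mathsf h}$ to obtain the next row. By the claim and induction along the row, all vertically adjacent points are related by $\to_{\mathsf v}$. Their tiles form a tiling. ∎

**Lemma 7.** *If the system has a tiling, then $\varphi_T$ has an $\mathbf{ELKy}$-model, whatever $\Lambda$ is.*

*Proof.* The worlds are the triples $(\eta,\rho,\epsilon)$, where $\eta$ is an edge $(c,c+\delta)$ of $\mathbb N^2$ and $(\rho,\epsilon)$ is a slot. The relation $R_a$ is universal, and $R_b$ relates worlds with the same edge. The letter $q_{\rho,\epsilon}$ is true at the worlds with that slot. The letters $g_{\sigma,\delta}$ and $T_{\sigma,\tau}$ describe $\eta$ and the tiling as intended. For a grid point $c$ of sort $\sigma(c)$, let
$$Z_c=\{(\eta,\rho,\epsilon)\mid\rho\ne\sigma(c),\text{ or }(\epsilon=1\iff c\text{ is an endpoint of }\eta)\}.$$
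Explanations are the finite sets $F$ of grid points, application is union, and $e=\emptyset$. Let $F$ explain $\chi$ at $w$ iff $w\in Z_c$ for all $c\in F$ and $\chi$ is a tautological consequence of $\{\alpha_{\sigma(c)}\mid c\in F\}$. Conditions (I) and (II) hold for every $\Lambda$.

Suppose that $F$ satisfies $P_\sigma$. Then $F\ne\emptyset$, since $\alpha_\sigma$ is not a tautology. It has no point of a sort $\rho\neq\sigma$, since it fills both slots of $\rho$. Nor does it have two points of sort $\sigma$, since it would fail both $0_\sigma$ and $1_\sigma$ on an edge at one of them. Conversely, if $c$ has sort $\sigma$, then $\{c\}$ satisfies $P_\sigma$. It satisfies $1_\sigma$ exactly on the edges at $c$, and $0_\sigma$ exactly on the others. This gives (T1)–(T4).

For (T5), suppose that $F$ satisfies the three $\mathit{Edge}$ formulas. It explains $r$ somewhere. No three of the $\alpha_\rho$ entail $r$, so $F$ contains a point of each sort. Moreover, if $1^*_\rho$ holds of $F$ on an edge, every point of sort $\rho$ in $F$ is an endpoint of that edge. Hence $F=\{c,c+\mathsf h,c+\mathsf v,c+\mathsf h+\mathsf v\}$ for some $c$ of sort $\sigma$. The edge from $c+\mathsf h$ to $c+\mathsf h+\mathsf v$ now refutes the last conjunct inside (T5). ∎

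**Theorem 8 (Undecidability without sum).** *For every $\Lambda$, satisfiability over $\mathbf{ELKy}$-models is undecidable for two-agent, one-variable sentences whose quantifiers are all monotone. For $\Lambda=\emptyset$, one agent suffices.*

*Proof.* Lemmas 6 and 7 give the first statement. For the second, take fresh copies $p_1^j,p_2^j,p_3^j,r^j$ of the four letters for each slot $j$. Redefine $[j]\chi$ as $x{:}\chi^j$, where $\chi^j$ is the corresponding copy of $\chi$. The proof of Lemma 6 goes through, with (I) now applied at $w$ itself.

For the converse, let the worlds be the edges, and let $E$ consist of the terms built from $e$ and the grid points. Take the least $\mathcal E$ satisfying (I) in which $c$ explains $\alpha^j_{\sigma(c)}$ at $\eta$ whenever $(\eta,j)\in Z_c$. Only grid points of sort $\sigma$ explain a formula $\alpha_\sigma^j$. Only terms $((c_{00}\cdot c_{10})\cdot c_{01})\cdot c_{11}$, with $c_\rho$ of sort $\rho$, explain a formula $r^j$. Such a term does so at $\eta$ iff $(\eta,j)$ lies in all four sets $Z_{c_\rho}$. Thus (T1)–(T5) hold as before. ∎

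## 4 Decidability with Sum

### 4.1 Directed tables

We begin by eliminating the operations. Let $\Phi$ be a finite set of explananda. For $X\subseteq\Phi$, put $\mathrm{cl}(X)=\{\chi\in\Phi\mid X\vdash_\Lambda\chi\}$. If $\Phi$ consists of proposition letters, then $\mathrm{cl}(X)=X$, because $\Lambda$ contains only tautologies.

**Definition 9 (Tables).** A *table* is a tuple $(W,D,\{R_i\},\lambda,V)$, where $W$, $R_i$ and $V$ are as before, $D\ne\emptyset$, and $\lambda:W\times D\to2^\Phi$. Variables range over $D$, and $x{:}\chi$ holds of $s$ at $w$ iff $\chi\in\lambda(w,s)$. We write:

- $s\le t$ if $\lambda(w,s)\subseteq\lambda(w,t)$ for all $w$;
- $s\ll t$ if $\mathrm{cl}(\lambda(w,s))\subseteq\lambda(w,t)$ for all $w$.

The table is *directed* if for every finite $X\subseteq D$ there is $u$ with $s\ll u$ for all $s\in X$.

**Lemma 10.** *A sentence with explananda in $\Phi$ is satisfiable in a sum model iff it is satisfiable in a directed table. The table can be taken to be countable.*

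*Proof.* Given a sum model, let $D=E$, and let $\lambda(w,t)$ consist of the members of $\Phi$ that $t$ explains at $w$. Let $s$ be the sum of a finite non-empty $X\subseteq E$. For each $Y\subseteq\Phi$ and $\chi\in\mathrm{cl}(Y)$, fix a derivation of $\chi$ from $Y$. Replace its premises by $s$, its members of $\Lambda$ by $e$, and modus ponens by application. The resulting element explains $\chi$ wherever $s$ explains all of $Y$. The sum of $s$ and these finitely many elements is the required $u$. Directedness and the truth of a sentence are first-order conditions, so the Löwenheim–Skolem theorem gives a countable table.

Conversely, given a directed table, put $E=D$. For $s,t\in D$, choose $v,u$ with $s,t\ll v\ll u$, and put $s\cdot t=s+t=u$. Let $e$ be any value of these operations. For $\chi\in\Phi$, let $t$ explain $\chi$ at $w$ iff $\chi\in\lambda(w,t)$. For $\chi\notin\Phi$, let it do so iff $\lambda(w,t)\vdash_\Lambda\chi$. Whatever $t$ explains at $w$ is derivable from $\lambda(w,t)$, and $s\cdot t$ explains everything derivable from $\lambda(w,s)\cup\lambda(w,t)$. Conditions (I)–(III) follow. ∎

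A *cofinal chain* is a sequence $u_0\le u_1\le\cdots$ such that every element of $D$ is $\le$ some $u_n$.

**Lemma 11.**

1. *A countable directed table has finite sets $X_0\subseteq X_1\subseteq\cdots$ with union $D$ and elements $u_m\in X_m$ such that $s\ll u_{m'}$ whenever $s\in X_m$ and $m<m'$. In particular, it has a cofinal chain.*
2. *Fix a table with a cofinal chain, a world and an assignment. If $\exists y\psi$ is monotone, then for all sufficiently large $n$ it has the same truth value as $\psi$ with $y:=u_n$.*

*Proof.* For (1), enumerate $D$ and put $X_0=\{u_0\}$, where $u_0$ is the first element. Obtain $u_{m+1}$ from $X_m$ by directedness. Form $X_{m+1}$ by adding $u_{m+1}$ and the next element of the enumeration. For (2), induction on formulas shows that increasing the value of $y$ preserves truth if $y$ occurs only positively, and preserves falsity if it occurs only negatively. So any $u_n$ above a witness is a witness. ∎

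### 4.2 Quasimodels

We adapt the method of quasimodels and runs [6, 18]. The aim is to express satisfiability by *universal* conditions on positions in a cofinal chain.

Fix a tame sentence $\varphi$ of width $k$ and modal depth $d$, and let $\Phi$ be its set of explananda. Rename variables so that every closed quantifier binds $x$. Let a non-closed quantifier bind $y_j$ if there are $j-1$ quantifiers between it and the nearest closed quantifier above it. Then $j\le k$. Each subformula $\exists x\psi$ is a sentence, and each $\exists y_j\psi$ is monotone with free variables among $x,y_1,\dots,y_{j-1}$.

Let $S$ consist of the subformulas of $\varphi$ and the atoms $x{:}\chi$ for $\chi\in\Phi$. A *type* is a subset of $S$ that respects $\neg$ and $\wedge$ and contains $\psi$ whenever it contains $K_i\psi$. Put
$$N=2^{|S|(2d(k+1)+1)^k},\qquad[N]=\{1,\dots,N\},\qquad B=(d+2)(k+1).$$
We use the following terms.

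- An *$m$-tuple* is a sequence $\bar n$ of natural numbers with $m<n_1<\dots<n_k$. For $k=0$ it is empty.
- An *$i$-move* is a tuple $(K_i\psi,m,a,\bar n,\epsilon)$ with $K_i\psi\in S$, $m\in\mathbb N$, $a\in[N]$, $\bar n$ an $m$-tuple and $\epsilon\in\{0,1\}$. Its *indices* are $m,n_1,\dots,n_k$.
- A *node* is a sequence of at most $d$ moves in which consecutive moves belong to different agents. The empty sequence is the root, and appending an $i$-move gives an *$i$-child*. A node is *over* $H\subseteq\mathbb N$ if all indices of its moves lie in $H$.

Nodes will be worlds. Below, $(m,a)$ stands for the $a$-th kind of explanation in $X_m$, with $(m,1)$ standing for $u_m$. The tuple $\bar n$ stands for the assignment $y_j:=u_{n_j}$.

**Definition 12 (Quasimodel).** A *quasimodel* gives a type $\mathrm{tp}(\nu,m,a,\bar n)$ for each node $\nu$, each $m\in\mathbb N$, each $a\in[N]$ and each $m$-tuple $\bar n$. It also gives a relation $L(\nu,m)\subseteq[N]^2$ for each $m$ and each non-root node $\nu$. The types at the root contain $\varphi$. For all arguments and all formulas in $S$, we require:

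- (Q1) Whether $\theta\in\mathrm{tp}(\nu,m,a,\bar n)$ depends only on $\nu$ if $\theta$ is a sentence. It depends only on $\nu,m,a,n_1,\dots,n_j$ if the free variables of $\theta$ are among $x,y_1,\dots,y_j$, where $0\le j\le k$. We write $\ell(\nu,m,a)=\{\chi\mid x{:}\chi\in\mathrm{tp}(\nu,m,a,\bar n)\}$.
- (Q2) $y_j{:}\chi\in\mathrm{tp}(\nu,m,a,\bar n)$ iff $\chi\in\ell(\nu,n_j,1)$. Also $\mathrm{cl}(\ell(\nu,m,a))\subseteq\ell(\nu,m',1)$ whenever $m<m'$.
- (Q3) If $\mathrm{tp}(\nu,m,a,\bar n)$ contains $\psi$, it contains $\exists x\psi$. If it contains $\exists x\psi$ and $m$ exceeds the indices of $\nu$, then $\psi\in\mathrm{tp}(\nu,m,a',\bar n)$ for some $a'$.
- (Q4) If $n_j$ exceeds the indices of $\nu$, then $\mathrm{tp}(\nu,m,a,\bar n)$ contains $\exists y_j\psi$ iff it contains $\psi$.
- (Q5) Let $\nu'$ be an $i$-child of $\nu$. Then $L(\nu',m)$ contains $(1,1)$ and has domain and range $[N]$. If $(a,a')\in L(\nu',m)$, then $\mathrm{tp}(\nu,m,a,\bar n)$ and $\mathrm{tp}(\nu',m,a',\bar n)$ contain the same formulas $K_i\psi$.
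- (Q6) Suppose that $\nu'$ extends $\nu$ by the move $(K_i\psi,m,a,\bar n,\epsilon)$ and $K_i\psi\notin\mathrm{tp}(\nu,m,a,\bar n)$. Then $\psi\notin\mathrm{tp}(\nu',m,a',\bar n)$ for some $a'$ with $(a,a')\in L(\nu',m)$. If $a=1$, this holds with $a'=1$.

**Lemma 13.** *If $\varphi$ is satisfiable in a countable directed table, then it has a quasimodel.*

*Proof.* Let $\varphi$ be true at $w_0$, and take $X_m$ and $u_m$ from Lemma 11. Let $S(w,s,\bar n)$ be the set of formulas in $S$ that are true at $w$ under $x:=s$ and $y_j:=u_{n_j}$.

We construct an infinite $H\subseteq\mathbb N$ and a map $f$ from the nodes over $H$ to worlds. Initially $H=\mathbb N$, and $f$ sends the root to $w_0$. For given $\nu$ and $m$, the *profile* of $s\in X_m$ is the function $\bar n\mapsto S(f(\nu),s,\bar n)$ on the $m$-tuples from $H$.

**Claim 1.** Suppose that $f$ is defined on the nodes of length $l$ over $H$. We can shrink $H$ to an infinite subset so that, for every remaining node $\nu$ of length $l$ and every $m\in H$, the elements of $X_m$ have at most $N$ profiles at $\nu$.

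We choose $h_0<h_1<\cdots$ while keeping an infinite reservoir, initially $H$. Remove the least element of the reservoir and call it $m=h_j$. Colour each $B$-element subset $A$ of the reservoir by the function
$$(\nu,s,\bar n)\mapsto S(f(\nu),s,\bar n).$$
Here $\nu$ is a node of length $l$ over $\{h_0,\dots,h_j\}\cup A$, $s\in X_m$, and $\bar n$ is an $m$-tuple from $A$. Elements of $A$ are recorded only by their positions in $A$. There are finitely many colours, so by Ramsey's theorem we can shrink the reservoir to an infinite homogeneous set.

Now let $H=\{h_0,h_1,\dots\}$. Fix $\nu$, $m\in H$ and $s\in X_m$. Suppose that corresponding entries of two $m$-tuples $\bar n,\bar n'$ from $H$ compare in the same way with every index of $\nu$. To each tuple add the indices of $\nu$ above $m$, and then add large elements of $H$ until there are $B$ elements. The two sets have the same colour in the colouring made for $m$. Their order isomorphism fixes those indices of $\nu$ and sends $\bar n$ to $\bar n'$. Thus $S(f(\nu),s,\bar n)=S(f(\nu),s,\bar n')$. Each entry can compare with the indices of $\nu$ in at most $2d(k+1)+1$ ways, which gives the bound $N$ and proves the claim.

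Proceed in rounds $l=0,\dots,d$. In round $l$, first apply Claim 1. For each node $\nu$ of length $l$ over $H$ and each $m\in H$, choose elements $s(\nu,m,a)\in X_m$, for $a\in[N]$, that represent all profiles. Repetitions are allowed, and we take $s(\nu,m,1)=u_m$.

Then define $f$ on the children of $\nu$. Send the child with last move $(K_i\psi,m,a,\bar n,\epsilon)$ to a world $v$ with $f(\nu)R_iv$ and $\psi\notin S(v,s(\nu,m,a),\bar n)$, if there is one. Otherwise send it to $f(\nu)$. Later shrinking of $H$ does no harm, since equal profiles stay equal.

**Claim 2.** We can shrink $H$ once more so that the following hold for all arguments over $H$.

1. If $m$ exceeds the indices of $\nu$ and $\exists x\psi\in S$ is true at $f(\nu)$, then $X_m$ contains a witness.
2. If $n_j$ exceeds the indices of $\nu$, $s\in X_m$ and $\exists y_j\psi\in S$, then $S(f(\nu),s,\bar n)$ contains $\exists y_j\psi$ iff it contains $\psi$.

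Choose the elements of the new $H$ in increasing order. The next element must meet requirements as $m$ in (1) and as $n_j$ in (2). Since $n_{j+1},\dots,n_k$ are irrelevant in (2), all other indices in these requirements have already been chosen. So there are finitely many requirements. By Lemma 11, each is met by all sufficiently large numbers. This proves the claim.

Finally put $\mathrm{tp}(\nu,m,a,\bar n)=S(f(\nu),s(\nu,m,a),\bar n)$. For a child $\nu'$ of $\nu$, let $(a,a')\in L(\nu',m)$ iff some $s\in X_m$ has the profile of $s(\nu,m,a)$ at $\nu$ and the profile of $s(\nu',m,a')$ at $\nu'$.

Conditions (Q1) and (Q2) follow from the semantics and Lemma 11(1). Claim 2 gives (Q3) and (Q4). Condition (Q5) holds because all profiles are represented, $u_m$ always has the name $1$, and $f(\nu)R_if(\nu')$. For (Q6), let $a'$ name the profile of $s(\nu,m,a)$ at $\nu'$, taking $a'=1$ if $a=1$. Identifying $H$ with $\mathbb N$ in increasing order gives a quasimodel. ∎

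For the converse, fix a quasimodel.

**Definition 14 (Runs).** A *run of level $m$* is a function $r$ from nodes to $[N]$ such that:

1. $(r(\nu),r(\nu'))\in L(\nu',m)$ whenever $\nu'$ is a child of $\nu$;
2. if $\nu$ has $i$-children and $K_i\psi\in S\setminus\mathrm{tp}(\nu,m,r(\nu),\bar n)$, then $\psi\notin\mathrm{tp}(\nu',m,r(\nu'),\bar n)$ for some $i$-child $\nu'$.

**Lemma 15 (Existence Lemma).** *The constant function $\mathbf 1$ is a run of every level. For all $\nu_0$, $m$ and $a$, there is a run $r$ of level $m$ with $r(\nu_0)=a$.*

*Proof.* The first statement follows from (Q5) and (Q6). For the second, define $r$ backwards along the path from $\nu_0$ to the root, using the fact that the relations $L$ have full range. Then extend $r$ from parents to children. Let $\nu'$ be a child of $\nu$ off the path. If its last move is $(K_i\psi,m,r(\nu),\bar n,\epsilon)$ with $K_i\psi\notin\mathrm{tp}(\nu,m,r(\nu),\bar n)$, choose $r(\nu')$ by (Q6). Otherwise choose any $L(\nu',m)$-successor of $r(\nu)$. Of two children that differ only in $\epsilon$, at most one lies on the path. Hence $r$ is a run. ∎

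Define a table whose worlds are the nodes. Let $R_i$ be the least equivalence relation linking each node to its $i$-children. Each $R_i$-class then consists of one node, its *head*, together with the $i$-children of that node. A proposition letter is true at $\nu$ iff it belongs to the types at $\nu$. Put
$$D=\{(m,r)\mid r\text{ is a run of level }m\},\qquad\lambda(\nu,(m,r))=\ell(\nu,m,r(\nu)),\qquad u_n=(n,\mathbf 1).$$
By (Q2), $(m,r)\ll u_n$ whenever $m<n$. So the table is directed and the $u_n$ form a cofinal chain.

**Lemma 16 (Truth Lemma).** *Let $\theta\in S$ have modal depth at most $d-|\nu|$, let $(m,r)\in D$, and let $\bar n$ be an $m$-tuple. Then $\theta$ is true at $\nu$ under $x:=(m,r)$ and $y_j:=u_{n_j}$ iff $\theta\in\mathrm{tp}(\nu,m,r(\nu),\bar n)$.*

*Proof.* We use induction on $\theta$. The atomic and Boolean cases follow from the definitions and (Q2).

- *Case $K_i\psi$.* The head of the $R_i$-class of $\nu$ has length at most $|\nu|<d$ and is not an $i$-child, so it has $i$-children. All members of the class have length at most $|\nu|+1$, so the induction hypothesis applies to $\psi$ throughout the class. By (Q5), the types that $m,r,\bar n$ select on the class agree on $K_i\psi$. If they contain it, they all contain $\psi$. If they do not, Definition 14(2) gives a member whose type omits $\psi$.

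- *Case $\exists x\psi$.* Only $x$ can be free in $\psi$. Suppose that $(m',r')$ is a witness. The induction hypothesis, with any $m'$-tuple, puts $\psi$ into a type at $\nu$. By (Q3) and (Q1), all types at $\nu$ contain $\exists x\psi$. Conversely, suppose they do. Take $m'$ above the indices of $\nu$ and an $m'$-tuple $\bar n'$. By (Q3), $\psi\in\mathrm{tp}(\nu,m',a',\bar n')$ for some $a'$. Lemma 15 gives a run of level $m'$ with value $a'$ at $\nu$, and this is a witness by the induction hypothesis.

- *Case $\exists y_j\psi$.* Take an $m$-tuple $\bar n'$ that agrees with $\bar n$ on the first $j-1$ entries and has $n'_j$ sufficiently large. By Lemma 11(2), $\exists y_j\psi$ is true iff $\psi$ is true under the assignment given by $\bar n'$. By the induction hypothesis, this holds iff $\psi\in\mathrm{tp}(\nu,m,r(\nu),\bar n')$. By (Q4) and (Q1), that is equivalent to $\exists y_j\psi\in\mathrm{tp}(\nu,m,r(\nu),\bar n)$. ∎

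In particular, $\varphi$ is true at the root.

### 4.3 The decision procedure

The last step is Ramsey's argument for universal sentences [14]. Call a quasimodel *invariant* if the values of $\mathrm{tp}$ and $L$ do not change when the indices of an argument are renamed in an order-preserving way. The indices of an argument are those of its node, together with $m$ and, for $\mathrm{tp}$, the entries of $\bar n$.

**Lemma 17.** *If $\varphi$ has a quasimodel, it has an invariant one. An invariant quasimodel exists iff there is an invariant choice of values on the arguments with indices below $B$ that satisfies all instances of Definition 12 with indices below $B$.*

*Proof.* Expand each use of $\ell$ in terms of $\mathrm{tp}$, with an arbitrary tuple. An instance of a condition in Definition 12 then mentions one node, possibly its parent, and at most two pairs $(m,\bar n)$. So it involves at most $B$ indices, and what it requires depends on them only through their order. Consequently, restricting a quasimodel to an infinite set of indices and renumbering gives a quasimodel.

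Colour each $B$-element set $A$ by the restrictions of $\mathrm{tp}$ and $L$ to arguments with indices in $A$, recording indices by their positions in $A$. Restrict to an infinite homogeneous set. The result is invariant, since the indices of two order-isomorphic arguments can be padded at the top to two $B$-element sets.

For the second statement, one direction is restriction. For the other, extend the finite data to all arguments by invariance. Every instance of a condition is order-isomorphic to one with indices below $B$, and is therefore satisfied. ∎

**Theorem 18 (Decidability with sum).** *Satisfiability of tame sentences over sum models is decidable iff $\vdash_\Lambda$ is decidable. If $\vdash_\Lambda$ is decidable in exponential time, then sentences of length $n$ and width $k$ can be tested in nondeterministic time $2^{n^{O(k+1)}}$. In that case the problem is in 2NEXPTIME, and in NEXPTIME for each fixed width.*

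*Proof.* By Lemmas 10, 13 and 16, $\varphi$ has a sum model iff it has a quasimodel. Compute $\mathrm{cl}$ with exponentially many queries to $\vdash_\Lambda$. Then guess the finite data of Lemma 17, and check invariance and the conditions. There are at most $(d+1)(2|S|NB^{k+1})^d$ nodes with indices below $B$. Since $\log N=n^{O(k+1)}$, the data and the checks fit the stated bound.

For the necessity of the assumption, note that $X\vdash_\Lambda\chi$ iff
$$\textstyle\bigwedge_{\psi\in X}\exists x\,x{:}\psi\wedge\neg\exists x\,x{:}\chi$$
has no sum model. One direction follows from (I) and (II). For the other, take one world and one explanation, which explains exactly the formulas derivable from $X$. ∎

**Corollary 19.** *If $\vdash_\Lambda$ is decidable in exponential time, then satisfiability of one-variable sentences over sum models is NEXPTIME-complete. Hardness holds with one agent.*

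*Proof.* The upper bound is the case $k=0$. Satisfiability in the product logic $\mathrm{S5}\times\mathrm{S5}$ is NEXPTIME-hard [10]. Take a fresh letter $z$ and put $G=K_i\neg x{:}z$. Translate each letter $p$ as $x{:}p$, the first diamond as $\widehat K_i$, and the second as $\exists x(G\wedge\cdots)$. Given a formula with translation $\theta$, consider $\exists x(G\wedge\theta)$.

A table satisfying this sentence yields a product model, formed by one $R_i$-class and the elements that satisfy $G$ on it. Conversely, a product model is a table in which nothing explains $z$. Add one element that explains all the letters, including $z$, everywhere. The table becomes directed, and the new element fails $G$. ∎

## 5 Undecidability beyond Tame Sentences

In a tame sentence, a non-monotone quantifier forms a subformula without free variables. We now allow such a subformula to have free variables that are bound by monotone quantifiers.

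A *two-stack machine* has finitely many states, an initial state $q_0$ and two disjoint finite stack alphabets. Its instructions have the form $(q,\mathrm{push}\ \gamma,q')$ or $(q,\mathrm{pop}\ \gamma,q')$. It starts with empty stacks, and $\mathrm{pop}\ \gamma$ applies only when $\gamma$ is on top of its stack. We use machines whose reachable configurations have two properties:

- adjacent letters on a stack are different;
- if the current state has an instruction $\mathrm{pop}\ \gamma$, the stack of $\gamma$ is non-empty.

Such machines simulate two-counter machines. Store the value $n$ as a bottom marker followed by the first $n$ letters of $0101\dots$, and keep the parities in the state. Test for zero by popping the marker and pushing it back. It is therefore undecidable whether such a machine has an infinite computation [11].

Our explananda are proposition letters: the states, the stack letters, and three letters $c$, $\mathit{in}$ and $\mathit{out}$. Each instruction $\iota$ is also a proposition letter. Write $c_y$ for $y{:}c$, and put
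$$\mathit{In}=\neg x{:}\mathit{in},\qquad \mathit{Out}=\neg x{:}\mathit{out},\qquad C_q=K_a\neg x{:}q,$$
$$A_\gamma(\theta)=\widehat K_a(x{:}\gamma\wedge\theta),\qquad B_\gamma(\theta)=\widehat K_b(\gamma\wedge\theta),\qquad O_\gamma(\theta)=\textstyle\bigvee_\beta B_\beta(\theta).$$
In the last formula, $\beta$ ranges over the letters other than $\gamma$ in the stack alphabet of $\gamma$.

The stage at which a cofinal chain starts to explain $c$ at a world will be the *height* of that world. The formulas $A_\gamma$ read stack contents stored in an explanation, and the formulas $B_\gamma$ read stack contents stored in an $R_b$-class. We compare them through a narrow and a wide window of heights:
$$\mathsf n=\neg c_{z_1}\wedge c_{y_2},\qquad\mathsf w=\neg c_{y_1}\wedge c_{z_2}.$$
Define
$$\begin{aligned}
\mathit{Copy}_\gamma&=(A_\gamma(\mathsf n)\to B_\gamma(\mathsf w))\wedge(B_\gamma(\mathsf n)\to A_\gamma(\mathsf w)),\\
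\mathit{Push}_\gamma&=(A_\gamma(\mathsf n)\to B_\gamma(\mathsf w)\vee\mathsf w)\wedge(B_\gamma(\mathsf n)\vee\mathsf n\to A_\gamma(\mathsf w)),\\
\mathit{Pop}_\gamma&=(A_\gamma(\mathsf n)\to B_\gamma(\mathsf w)\wedge O_\gamma(\neg c_{y_1}))\wedge(B_\gamma(\mathsf n)\wedge O_\gamma(\neg c_{z_2})\to A_\gamma(\mathsf w))\\
&\qquad\wedge(O_\gamma(\mathsf n)\to B_\gamma(\neg c_{y_1})).
\end{aligned}$$
If $\iota$ pushes or pops $\gamma$, let $U_\iota$ be the conjunction of $\mathit{Push}_\gamma$ or $\mathit{Pop}_\gamma$, respectively, with all $\mathit{Copy}_\beta$ for $\beta\ne\gamma$. Let $\varphi_M$ be the conjunction of the following, with one instance of (M2) for each state $q$:

- (M1) $K_aK_b\exists y\,c_y\wedge\exists x\big(C_{q_0}\wedge\bigwedge_\gamma\neg A_\gamma(\top)\big)$
- (M2) $\forall y\exists z\forall x\Big(C_q\to\bigvee_\gamma A_\gamma(\neg c_y)\vee\bigvee_{\iota=(q,\cdot,q')}\widehat K_a\big(\iota\wedge \mathit{In}\wedge\neg c_y\wedge c_z\wedge\exists x(\mathit{Out}\wedge C_{q'})\big)\Big)$
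- (M3) $\forall y_1\exists z_1\forall y_2\exists z_2\forall x\,K_a\Big(\big(\mathit{In}\to\bigwedge_\gamma \mathit{Copy}_\gamma\big)\wedge\bigwedge_\iota(\mathit{Out}\wedge\iota\to U_\iota)\Big)$

In (M2) and (M3), the variables $y,y_1,y_2$ occur only negatively and $z,z_1,z_2$ only positively. So every quantifier of $\varphi_M$ that does not bind $x$ is monotone. A *marking* of a configuration gives each stack entry a *position* in $\mathbb N$, strictly increasing from the bottom to the top of each stack.

**Lemma 20.** *If the machine has an infinite computation, then $\varphi_M$ is satisfiable in a directed table.*

*Proof.* Fix the computation. Let $\kappa$ range over its time points together with markings of their configurations. For $p\in\mathbb N$ above all positions of $\kappa$, let $\kappa^p$ be the marked configuration at the next time point. Old entries keep their positions, and a pushed letter receives position $p$.

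The worlds are the triples $(\kappa,p,n)$ with $p$ as above and $n\in\mathbb N$. Call $n$ the height. The relation $R_a$ is universal, and $R_b$ relates worlds with the same $\kappa$ and $p$. The letter $\gamma$ is true at $(\kappa,p,n)$ iff $\kappa$ has $\gamma$ at position $n$. At $(\kappa,p,p)$, the only true instruction letter is the instruction executed next.

The domain consists of elements $u_n$ and $s_\kappa$. The element $u_n$ explains $c$ at the worlds of height at most $n$, and all other explananda everywhere. The element $s_\kappa$ explains exactly the following:

- $\gamma$ at the worlds whose height is a position of $\gamma$ in $\kappa$;
- every state other than its own, everywhere;
- $\mathit{in}$ everywhere except at the worlds $(\kappa,p,p)$;
- $\mathit{out}$ everywhere except at the worlds $(\mu,p,p)$ with $\mu^p=\kappa$.

The table is directed, and (M1) holds. No $u_n$ satisfies $\mathit{In}$, $\mathit{Out}$ or any $C_q$.

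For each value of $y$, the formula $c_y$ says that the height is at most some $n\ge-1$. In (M2), take $z=u_{n+1}$. If $\kappa$ has no position above $n$, the world $(\kappa,n+1,n+1)$ provides the step required for $s_\kappa$.

In (M3), take $z_1=y_1$ and $z_2=y_2$. Both windows then describe the same interval $(n,n']$. The formulas $\mathit{In}$ and $\mathit{Out}$ hold only at the worlds $(\kappa,p,p)$, of $s_\kappa$ and $s_{\kappa^p}$ respectively. There the required instances of $\mathit{Copy}$ and $\mathit{Push}$ are immediate. The three conjuncts of $\mathit{Pop}_\gamma$ hold for the following reasons, in order. A surviving $\gamma$ had a different letter above it. A $\gamma$ with a different letter above it survives. Every other letter on the stack lies below the top $\gamma$. ∎

**Lemma 21.** *If $\varphi_M$ is satisfiable in a countable directed table, then the machine has an infinite computation.*

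*Proof.* Let $\varphi_M$ hold at $w_0$. Take a cofinal chain and pass to a subsequence such that:

- the part of (M2) beginning with $\forall x$ holds for $(y,z)=(u_n,u_{n+1})$;
- the part of (M3) beginning with $\forall x$ holds for $(y_1,z_1,y_2,z_2)=(u_l,u_{l+1},u_n,u_{n+1})$ whenever $l<n$.

This is possible by Lemma 11(2). The element $u_{n+1}$ must witness $\exists z$ for $y=u_n$, $\exists z_1$ for $y_1=u_n$, and $\exists z_2$ for each $l<n$. These are finitely many monotone requirements.

The *height* of $w$ is the least $n$ with $c\in\lambda(w,u_n)$. By (M1), it is defined for all worlds reached from $w_0$ by $R_a$ followed by $R_b$. An element $s\in D$ has a *$\gamma$-mark at $p$* if $\gamma\in\lambda(w,s)$ for some $w$ of height $p$ in the $R_a$-class of $w_0$. A world of that class has a $\gamma$-mark at $p$ if its $R_b$-class contains a $\gamma$-world of height $p$.

For $p\ge2$, we use (M3) with $l=p-2$ and $n=p$. The formulas $\mathsf n$, $\mathsf w$, $\neg c_{y_1}$ and $\neg c_{z_2}$ then say, respectively, that the height is $p$, is within $1$ of $p$, is at least $p-1$, and exceeds $p+1$.

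An element or a world *$r$-represents* a marked configuration if:

1. for each entry $\gamma$ at position $m$, it has a $\gamma$-mark within $r$ of $m$;
2. each of its $\gamma$-marks has height at most $r+1$ or lies within $r$ of a position of $\gamma$.

If all positions are at least $r+2$, then $\mathit{Copy}_\gamma$ transfers these two conditions for $\gamma$ between an element and a world, in either direction, with $r+1$ in place of $r$.

**Claim.** Fix $T$ and put $G=4T+4$. For each $t\le T$ there are a computation of $t$ steps, ending in a state $q$, and an element that satisfies $C_q$ and $2t$-represents a marking of its last configuration with positions in $\{G,2G,\dots,tG\}$.

For $t=0$, use (M1). Let $s$ be the element for some $t<T$. It has no mark above $(t+1)G-1$. So (M2) gives an instruction $\iota=(q,\cdot,q')$ and an $\iota$-world $v$ of height $(t+1)G$. At $v$, the element $s$ satisfies $\mathit{In}$, and some $s'$ satisfies $\mathit{Out}\wedge C_{q'}$.

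Put $r=2t+1$, so that $G\ge2r+6$. By (M3), $v$ $r$-represents the current configuration, and $s'$ satisfies $U_\iota$ at $v$. We show that $\iota$ applies and that $s'$ $(r+1)$-represents the result. Let $\gamma$ be the letter of $\iota$. All other letters are handled by $\mathit{Copy}$.

If $\iota$ pushes $\gamma$, give the new entry position $(t+1)G$. The formula $\mathit{Push}_\gamma$ treats the height of $v$ as one more $\gamma$-mark of $v$, and otherwise acts as $\mathit{Copy}_\gamma$. This gives the result.

Suppose that $\iota$ pops $\gamma$. The stack of $\gamma$ is non-empty. Let its top entry be $\beta$, at position $m$. Since $\max(r+1,\,m-G+r)<m-r-2$, we have:

> (∗) Every mark of $v$ with a letter of this stack other than $\beta$ has height below $m-r-2$.

The world $v$ has a $\beta$-mark at height at least $m-r$. If $\beta\ne\gamma$, the third conjunct of $\mathit{Pop}_\gamma$ gives a $\gamma$-mark at height at least $m-r-1$, contradicting (∗). So $\beta=\gamma$ and $\iota$ applies.

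Consider an entry $\gamma$ at a position $m'<m$. The next entry has a different letter, and has a mark at height at least $m'+G-r>m'+r+1$. By the second conjunct, $s'$ has a $\gamma$-mark within $r+1$ of $m'$.

Finally, let $s'$ have a $\gamma$-mark at $p\ge2$. By the first conjunct, $v$ has a $\gamma$-mark at some $p'$ within $1$ of $p$. It also has a mark with another letter of this stack at height at least $p-1$. By (∗), $p'<m-r$. So $p'\le r+1$, or $p'$ is within $r$ of a surviving position of $\gamma$. This proves the claim.

The machine thus has arbitrarily long computations. By König's lemma it has an infinite one. ∎

Lemmas 10, 20 and 21 give our last result.

**Theorem 22 (Undecidability with sum).** *For every $\Lambda$, satisfiability over sum models is undecidable for two-agent sentences in which all quantifiers are monotone except those binding one fixed variable.*

## 6 Comparison with quantified modal and justification logics

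The closest work keeps the quantifier inside an operator. Pischke [13] adds announcements and conditional knowing why to [19]. Wei [17] studies graded understanding with a sum that lowers the grade of an explanation, and obtains decidability for fragments with finitely many levels. General bundled fragments of first-order modal logic are studied in [12, 15], and the fragment built from $\exists xK$ with arbitrary predicates is undecidable over S5 [15]. Theorem 8 supplies a reason for bundling that is specific to explanations, since it needs only unary atoms and a single variable.

If conditions (I) and (II) are dropped, $\mathbf{QKy}$ is monadic quantified S5 with constant domains. Its one-variable fragment is decidable [18]. The two-variable fragment is undecidable [8], by a refinement of Kripke's coding of a binary relation as $\Diamond(Px\wedge Qy)$ [9]. The relation $\to_\delta$ in Section 3 uses that coding. The new step is to let application supply the missing variables. Function symbols are known to damage monodic *temporal* logic [6]. Here the language has no function symbol, and application is constrained only by the inclusion (I).

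Theorem 18 goes beyond the *monodic* restriction of [18], which allows at most one free variable under a modality. Runs and duplicated witnesses come from that tradition, and Lemma 17 follows [14]. What makes them work together is directedness, along with the bound on profiles in Lemma 13. Variables that occur with a single polarity and act as large bounds also appear, for words, in Colcombet's magnitude logic [4].

Quantifiers over justifications were studied by Yavorsky [20], who proved non-axiomatizability under arithmetical semantics, and by Fitting [5], who axiomatized a logic based on evidence models. Their languages allow quantified variables to occur inside the justified formula. Ours does not, so Theorem 18 makes no claim about those systems.

## 7 Conclusions and Future work

The logic of [19] cannot distinguish its own models from models with sum, but the quantified language separates them sharply. Without sum, one monotone variable gives undecidability. With sum, all tame sentences can be decided whenever $\vdash_\Lambda$ can. Insisting on precise explanations therefore has a computational cost, which appears once the quantifier is released from the modality.

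Sum has its own cost. As observed in [19], it makes $K_i\exists x\,x{:}p$ imply $\exists xK_i\,x{:}p$ in finite models. The distinction survives in infinite ones. Take $W=D=\mathbb N$ with $R_i$ universal, and let $n$ explain $p$ at $m$ iff $m\le n$. The decidable fragment thus lacks the finite model property, which is why Section 4 searches for finite descriptions of infinite models.

Several questions remain. We do not know whether the 2NEXPTIME bound is optimal, or whether one agent suffices in Theorem 8 for every $\Lambda$. We have not treated the introspective models of [19]. Finally, the decision procedure relies on bounded modal depth, and we do not know whether the one-variable fragment over sum models stays decidable when common knowledge is added.

## References

1. Artale, A., Hampson, C., Kontchakov, R., Mazzullo, A., Wolter, F.: Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165 (2025)
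2. Artemov, S.: The logic of justification. The Review of Symbolic Logic **1**(4), 477–513 (2008)
3. Berger, R.: The undecidability of the domino problem. Memoirs of the American Mathematical Society **66** (1966)
4. Colcombet, T.: Magnitude monadic logic over words and the use of relative internal set theory. In: Proceedings of LICS (2013)
5. Fitting, M.: A quantified logic of evidence. Annals of Pure and Applied Logic **152**, 67–83 (2008)
6. Gabbay, D., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)
7. Hintikka, J.: New foundations for a theory of questions and answers. In: Questions and Answers, pp. 159–190. Reidel (1983)
8. Kontchakov, R., Kurucz, A., Zakharyaschev, M.: Undecidability of first-order intuitionistic and modal logics with two variables. Bulletin of Symbolic Logic **11**(3), 428–438 (2005)
9. Kripke, S.: The undecidability of monadic modal quantification theory. Zeitschrift für mathematische Logik und Grundlagen der Mathematik **8**, 113–116 (1962)
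10. Marx, M.: Complexity of products of modal logics. Journal of Logic and Computation **9**(2), 197–214 (1999)
11. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
12. Padmanabha, A., Ramanujam, R., Wang, Y.: Bundled fragments of first-order modal logic: (un)decidability. In: Proceedings of FSTTCS (2018). arXiv:1803.10508
13. Pischke, N.: Dynamic extensions for the logic of knowing why with public announcements of formulas. arXiv:1707.05617 (2017)
14. Ramsey, F.P.: On a problem of formal logic. Proceedings of the London Mathematical Society **30**, 264–286 (1930)
15. Wang, Y.: A new modal framework for epistemic logic. In: Proceedings of TARK (2017)
16. Wang, Y.: Beyond knowing that: a new generation of epistemic logics. In: Jaakko Hintikka on Knowledge and Game-Theoretical Semantics. Springer (2018). arXiv:1605.01995
17. Wei, Y.: Better understanding, understanding better. arXiv:2606.31892 (2026)
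18. Wolter, F., Zakharyaschev, M.: Decidable fragments of first-order modal logics. The Journal of Symbolic Logic **66**(3), 1415–1438 (2001)
19. Xu, C., Wang, Y., Studer, T.: A logic of knowing why. Synthese **198**(2), 1259–1285 (2021). arXiv:1609.06405
20. Yavorsky, R.: Provability logics with quantifiers on proofs. Annals of Pure and Applied Logic **113**, 373–387 (2001)
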